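\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\pdeg}{{\rm pdeg}}
\newcommand{\OR}{{\rm OR}}
\newcommand{\AND}{{\rm AND}}
\newcommand{\cP}{{\cal P}}

\begin{document}
\title{Nearly Tight Lower Bound for the Real Probabilistic Degree of Constant-Depth Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $f$ be a Boolean function. Its $\epsilon$-error {\it probabilistic degree} is the least degree of a random real polynomial that, on each input, equals $f$ with probability at least $1-\epsilon$. The classical construction for an OR gate pools the inputs at logarithmically many densities, as a non-adaptive group testing algorithm does when the number of defective items is unknown. For circuits of size $s$ and constant depth $k$, it gives degree $O((\log s)^{2k-1}\log(1/\epsilon))$.

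We prove that the cost of the unknown density must be paid at every layer. For every constant $k$, all large $s$ and $1/s\le\epsilon\le1/3$, an explicit read-once formula of size at most $s$ and depth $k$ has probabilistic degree
$$\Omega\left(\frac{(\log s)^{2k-1}\log(1/\epsilon)}{(\log\log s)^k}\right).$$
This raises the exponent in the lower bound from $k-1$, which is the correct exponent over $\mathbb{F}_2$, to the optimal value $2k-1$.

We also study tests that ask whether a real polynomial vanishes on the set of defective items. Any non-adaptive randomized algorithm that, with probability at least $2/3$, estimates the number of defectives among $n$ items to within a constant factor needs tests of total degree $\Omega(\log n)$. This is tight, and ordinary group tests are a special case of degree one.
\end{abstract}

\section{Introduction}
Let $I\subseteq[n]$ be a set of defective items and let $x=1_I\in\{0,1\}^n$ be its indicator vector. A {\it group test} $Q\subseteq[n]$ returns the OR of the bits $x_i$, $i\in Q$. A random test is informative only when its density is close to $1/|I|$. If $|I|$ is unknown and the tests are chosen in advance, the natural strategy is to try all the densities $1,1/2,1/4,\ldots$, at the cost of a factor of $\log n$.

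Damaschke and Sheikh Muhammad~\cite{DM10} conjectured that this cost is unavoidable even for estimating $|I|$ to within a constant factor. Ron and Tsur~\cite{RT16} and Bshouty~\cite{B19} proved the lower bound $\Omega(\log n/\log\log n)$. Bshouty~\cite{B23} then replaced the denominator by any fixed iterate of the logarithm, and Bshouty, Cheung, Harcos, Hatami and Ostuni~\cite{BCHHO} proved the conjecture. In this paper, we ask whether the cost remains when the tests are replaced by arbitrary polynomials, and whether it multiplies when tests are nested.

These questions are at the heart of a problem in circuit complexity. An {\it $\epsilon$-error probabilistic polynomial} for a Boolean function $f$ is a random real polynomial $P$ such that $\Pr[P(x)\ne f(x)]\le\epsilon$ for every $x$. The least $d$ for which such a $P$ always has degree at most $d$ is denoted by $\pdeg_\epsilon(f)$. Razborov~\cite{R87} introduced this notion over finite fields. The real version is used in lower bounds for circuits with a majority gate~\cite{ABFR} and in Braverman's proof that polylogarithmic independence fools ${\rm AC}^0$~\cite{Br10}.

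Tarui~\cite{T93} and Beigel, Reingold and Spielman~\cite{BRS} represent $\OR_n$ by
$$1-\prod_Q\Big(1-\sum_{i\in Q}x_i\Big),$$
where $Q$ runs over $O(\log(1/\epsilon))$ random tests of each density $2^{-j}$. In a circuit of size $s$ and depth $k$, use this polynomial with error $1/6$ at the top gate and error $1/(6s)$ at the other gates. Taking the majority of independent copies, as in~\cite{HS19}, gives
\begin{equation}\label{upper}
\pdeg_\epsilon(f)\le (C\log s)^{2k-1}\log(1/\epsilon)
\end{equation}
for an absolute constant $C$. Each layer below the top costs one factor of $\log s$ for the union bound and another for the unknown density. Over $\mathbb{F}_2$ the second factor is absent, and the exponent is $k-1$.

Much less was known about lower bounds. For $k\ge2$ and constant error, the best bound we know of is $\Omega((\log s)^{k-1})$. It follows from the circuits of O'Donnell and Wimmer~\cite{OW07} and Amano~\cite{A09} that approximate majority, together with Smolensky's bound for majority~\cite{S93}. That argument works over every field, so it cannot give a larger exponent. For a single OR gate, Meka, Nguyen and Vu~\cite{MNV} and Harsha and Srinivasan~\cite{HS19} proved the bound $(\log n)^{1/2-o(1)}$. Bhandari, Harsha, Molli and Srinivasan~\cite{BHMS} proved a nearly tight bound for OR when $1-P$ is a product of affine forms. One of their motivations was the possibility that better polynomials would bring the exponent in Braverman's theorem down to $k+O(1)$.

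We show that the exponent in (\ref{upper}) is optimal at every depth. For every constant $k$, all large $s$ and $1/s\le\epsilon\le1/3$, a monotone read-once formula $f$ of size at most $s$ and depth $k$ satisfies
\begin{equation}\label{lower}
\pdeg_\epsilon(f)=\Omega\left(\frac{(\log s)^{2k-1}\log(1/\epsilon)}{(\log\log s)^k}\right).
\end{equation}
For example, at constant error, the largest probabilistic degree of a DNF of size $s$ is $(\log s)^{3-o(1)}$. The proof also covers growing depth $k=(\log s)^{o(1)}$, where the answer at constant error is $(\log s)^{2k-1\pm o(k)}$. In particular, ${\rm AC}^0$ has no real probabilistic polynomials of degree $(\log s)^{k+O(1)}$.

The same tools apply to the estimation problem itself. A {\it polynomial test} is a real polynomial $P$, and its answer tells whether $P(1_I)=0$. The group test $Q$ is the polynomial test $\sum_{i\in Q}x_i$. We prove that non-adaptive constant-factor estimation requires polynomial tests of total degree $\Omega(\log n)$. This extends the group testing bound of~\cite{BCHHO} to tests that need not be monotone.

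The next subsection outlines the proofs. Section~2 contains the definitions, Section~3 proves (\ref{lower}), and Section~4 proves the bound for estimation.

\subsection{Old and New Techniques}

\subsubsection{Old Technique:}
The proof in~\cite{B19} divides the densities into windows whose endpoints differ by a polylogarithmic factor. When the density of $I$ lies well inside one window, the tests that belong to the other windows have predictable answers. So each window needs its own tests. In~\cite{B23}, a random permutation of the items turns this observation into a reduction from one algorithm to a cheaper algorithm with slightly larger error, and the reduction is iterated.

We keep the windows, the random placement of the items and the iterated reduction. However, a polynomial does not split into tests that belong to different windows. Moreover, a lower bound for one gate does not by itself give a product of lower bounds for nested gates.

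\subsubsection{New Technique:}
We construct a random set $A$ of nonzero vectors in $\{0,1\}^w$ such that $P(0)$ is a fixed affine combination of the values of $P$ on $A$, for every $P$ of degree less than $\ell\approx\log^2w/\log\log w$. The set is a cube of dimension $\ell$ without its origin, and it has about $\log w$ generators in each window. Substituting this combination for the inputs of the bottom gates divides the degree by $\ell$, as in dual block composition~\cite{Sh13,SZ09}.

The difficulty is that a probabilistic polynomial may take arbitrary values where it errs. The substitution is therefore valid only if the polynomial is correct on a whole product of copies of $A$. Even one copy has superpolynomial size, so a union bound fails.

We overcome this in two steps. First, the error set is the support of a low-degree polynomial, and we show that $A$ meets any such set about as rarely as a small power of $w$ random points would. Second, we hide the copies of $A$ among the inputs of the gates one layer up, and fill the other inputs with ordinary random points. The product of all the copies then meets the error set with only $1+o(1)$ times the probability that a single random point does. Thus we can remove a layer, divide the degree by $\ell$, and keep almost the same error.

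Both steps use a bound on the edge boundary of the support of a real polynomial (Lemma~\ref{boundary}). With the size of the cube in place of the size of the support, such a bound follows from the recent proof of the asymptotic Gotsman--Linial conjecture~\cite{OAI}; see also Grebennikov~\cite{G26}. We need the relative form and include a proof. It is inspired by that work and by Smolensky's dimension argument~\cite{S93}. The passage from edges to resampled blocks follows Peres~\cite{P04}, and the random grouping of variables in Lemma~\ref{sparse} is in the spirit of low-degree testing on grids~\cite{BSS}.

\section{Definitions and Notation}
Logarithms are to base $2$, and $\ln$ is the natural logarithm. Polynomials are real and multilinear, and we identify them with functions on the Boolean cube. The zero polynomial has degree $0$. Circuits have unbounded fan-in AND and OR gates and negations at the inputs. Their size is the number of gates and inputs. We write $h\circ g$ for $h$ applied to copies of $g$ on disjoint variables.

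A map between Boolean cubes is {\it simple} if each output bit depends on at most one input bit. Substituting a simple map into a polynomial does not increase its degree. Fixing some of the variables is a special case.

The next two definitions depend on an integer $D\ge1$. A set $N\subseteq\{0,1\}^n$ is {\it open} if $N=\{x:P(x)\ne0\}$ for some $P$ of degree at most $D$. A random set $A\subseteq\{0,1\}^n$ is {\it $T$-dominated} by a distribution $\mu$ if
$$\Pr[A\cap N\ne\emptyset]\le T\mu(N)\qquad\mbox{for every open }N.$$
For example, a set of $T$ random points, each of law $\mu$, is $T$-dominated by $\mu$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item Unions of open sets, and preimages of open sets under simple maps, are open.
\item If $A$ is $T$-dominated by $\mu$ and $\Psi$ is simple, then $\Psi(A)$ is $T$-dominated by the image of $\mu$. A mixture of $T$-dominated sets is $T$-dominated by the corresponding mixture of distributions.
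\item If $A_1,A_2$ are independent and $A_i$ is $T_i$-dominated by $\mu_i$, then $A_1\times A_2$ is $T_1T_2$-dominated by $\mu_1\times\mu_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The support of a generic linear combination of finitely many polynomials is the union of their supports. This gives the first claim of item~1. The second claim and item~2 follow from the definitions. For item~3, fix $A_2$. By item~1, the set $\{x:(\exists x'\in A_2)\ (x,x')\in N\}$ is open. So we may replace $A_1$ by one sample of $\mu_1$, at the cost of a factor of $T_1$. Now fix this sample and do the same for $A_2$.\qed
\end{proof}

\section{The Lower Bound}
Fix an integer $w\ge2$ and let $F_1=\OR_w$. Let $F_{k+1}=F_k\circ\OR_w\circ\AND_w$ for odd $k$, and $F_{k+1}=F_k\circ\AND_w\circ\OR_w$ for even $k$. After merging adjacent gates of the same type, $F_k$ is a monotone read-once formula of depth $k$ with $w^{2k-1}$ variables and size at most $w^{2k}$. Our main result is the following.

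\begin{theorem}\label{TH1}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $0<\epsilon\le1/3$ and $D=\lceil(\log w)^{2k}\log(1/\epsilon)\rceil$. If $D\le w^{1/100}$, then
$$\pdeg_\epsilon(F_k)\ge c^k\,\frac{(\log w)^{2k-1}\log(1/\epsilon)}{(\log D)^k}.$$
\end{theorem}

Take $w=\lfloor s^{1/(2k)}\rfloor$. If $k=(\log s)^{o(1)}$ and $\epsilon\ge1/s$, then $\log D=O(k\log\log s)$, and the hypothesis holds for large $s$. This gives (\ref{lower}) and, together with (\ref{upper}), the statement about growing depth.

\subsection{Hiding a Set Among Random Points}

\begin{lemma}\label{boundary}
If $N\subseteq\{0,1\}^K$ is open, then at most $D\sqrt{3K}\,|N|$ edges of the cube join $N$ to its complement.
\end{lemma}
\begin{proof}
Let $N$ be the support of $P$, where $\deg P\le D$, and let $Z$ be its complement. We use the standard inner product on real functions on the cube. Let $V_i$ be the space of functions of degree at most $i$, with $V_i=\{0\}$ for $i<0$. Put
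$$W_i=1_NV_i\oplus1_ZV_i\supseteq V_i,\qquad r_i=\dim(1_NV_i)\le|N|.$$
The kernel of multiplication by $1_Z$ on $V_i$ contains $PV_{i-D}$, which has dimension $r_{i-D}$. Hence $\dim W_i-\dim V_i\le r_i-r_{i-D}$. Writing $\Pi$ for orthogonal projection, it follows that
$$M=\sum_{i=0}^{K-1}(\Pi_{W_i}-\Pi_{V_i})$$
is positive semidefinite and has trace at most $D|N|$.

Let $H$ be the adjacency matrix of the cube and $B$ its $N\times Z$ block. We have $\sum_{i=0}^{K-1}\Pi_{V_i}=(K\cdot{\rm Id}+H)/2$, since both sides multiply a character of degree $j$ by $K-j$. Each $\Pi_{W_i}$ is block diagonal with respect to $N$ and $Z$. So the $N\times Z$ block of $M$ is $-B/2$.

Let $\sigma_j$ be the nonzero singular values of $B$, with orthonormal singular vectors $u_j\in\mathbb{R}^N$ and $v_j\in\mathbb{R}^Z$. The inequality $(u_j+v_j)^TM(u_j+v_j)\ge0$ gives $\sigma_j\le u_j^TMu_j+v_j^TMv_j$. Therefore $\sum_j\sigma_j\le D|N|$.

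Let $b=\sum_j\sigma_j^2$ be the number of edges between $N$ and $Z$. The diagonal entries of $BB^T$ are at most $K$ and sum to $b$. Its other entries sum to at most $Kb$, and each is at most $2$, since two vertices of the cube have at most two common neighbors. Thus $\sum_j\sigma_j^4\le3Kb$. By H\"older's inequality,
$$b^3\le\Big(\sum_j\sigma_j\Big)^2\sum_j\sigma_j^4\le(D|N|)^2\cdot3Kb,$$
and the result follows.\qed
\end{proof}

\begin{lemma}\label{pad}
For $b\in[K]$, let $A_b$ be $T$-dominated by $\mu_b$. Independently, draw $X$ from $\nu=\mu_1\times\cdots\times\mu_K$ and a uniform $J\in[K]$. Then
$$\{X_1\}\times\cdots\times\{X_{J-1}\}\times A_J\times\{X_{J+1}\}\times\cdots\times\{X_K\}$$
is $(1+TD\sqrt{3/K})$-dominated by $\nu$.
\end{lemma}
\begin{proof}
Let $N$ be open, and obtain $X'$ from $X$ by resampling $X_J$. Given $X$ and $J$, the values of block $J$ that put $X$ in $N$ form an open set. So the displayed set meets $N$ with probability at most
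$$\nu(N)+T\cdot\Pr[X\notin N,\ X'\in N].$$
Draw $X^0,X^1$ independently from $\nu$. For $y\in\{0,1\}^K$, let $X(y)=(X_1^{y_1},\ldots,X_K^{y_K})$. If $y$ is uniform and $y'$ is $y$ with bit $J$ flipped, then $(X(y),X(y'))$ has the law of $(X,X')$. For fixed $X^0,X^1$, the set $N'=\{y:X(y)\in N\}$ is open. By Lemma~\ref{boundary},
$$\Pr[y\notin N',\ y'\in N']\le D\sqrt{3/K}\cdot|N'|/2^K.$$
The expectation of $|N'|/2^K$ is $\nu(N)$.\qed
\end{proof}

The next lemma hides many sets at once, with a loss that does not depend on their number.

\begin{lemma}\label{sparse}
Let $(a_1,\ldots,a_t)$ be a random tuple of points, each of law $\mu$. Independently for $j\in[m]$, let $B_j$ be a copy of $\{a_1,\ldots,a_t\}$ with probability $\delta$, and a single sample of $\mu$ otherwise. If $0<\eta\le1$ and $\delta\le(\eta/(9tD))^8$, then $B=B_1\times\cdots\times B_m$ is $(1+\eta)$-dominated by $\mu^m$.
\end{lemma}
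\begin{proof}
Call $j$ {\it active} in the first case. Put
$$u=\lceil8tD/\eta\rceil,\qquad R=u^2,\qquad K=u^8.$$
Then $\delta\le1/K$. Since the single sample can be taken to be $a_1$, increasing $\delta$ can only enlarge $B$. So assume $\delta=1/K$.

Give each $j$ an independent uniform label $(g(j),b(j))\in[R]\times[K]$, and choose independent uniform $J_1,\ldots,J_R\in[K]$. Declare $j$ active if $b(j)=J_{g(j)}$. This gives the required law. The {\it group} $Y_g$ consists of the active $j$ with $g(j)=g$.

For each $g$, choose $u$ independent uniform vectors in $[t]^{Y_g}$. Each vector selects one point from the tuple of every $j\in Y_g$. Let $B'\subseteq B$ consist of the points obtained by using one of the $u$ chosen vectors in each group. We compare $B'$ first with $\mu^m$ and then with $B$.

Fix the labels. For each value of $J_g$, each of the $u$ selections in group $g$ has law $\mu^{Y_g}$, so together they form a $u$-dominated set. Apply Lemma~\ref{pad} to the $K$ blocks $\{j:(g(j),b(j))=(g,b)\}$, $b\in[K]$, and take the product over $g$. For every open $N$ we get
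\begin{equation}\label{thin}
\Pr[B'\cap N\ne\emptyset]\le\big(1+uD\sqrt{3/K}\big)^R\mu^m(N)\le e^{\eta/4}\mu^m(N).
\end{equation}

Now fix instead the active set $Y$, the tuples and the samples, and suppose that $B$ meets $N$. The values $g(j)$, $j\in Y$, are still independent and uniform. The polynomial defining $N$ induces a nonzero function $f$ on $[t]^Y$. Write $f$ in the basis of monomials $\prod_{j\in S}[z_j=c_j]$, where all $c_j\ne1$ and $[\cdot]$ is an indicator. Only monomials of degree $|S|\le D$ occur. Choose one of largest degree, with index set $S$. Except with probability $D^2/(2R)$, the elements of $S$ lie in distinct groups.

We claim that in this case $f$ vanishes on all combinations of the chosen vectors with probability at most $|S|t/u$. We use induction on $|S|$. If $S=\emptyset$, then $f$ is a nonzero constant. Otherwise take $j\in S$, say $j\in Y_g$, and let $\pi$ be the chosen monomial with its $j$th factor deleted. For $z\in[t]^{Y_g}$, let $f_z$ be $f$ with group $g$ fixed to $z$. Since $|S|$ is the largest degree, the coefficient of $\pi$ in $f_z$ has the form
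$$\gamma+\sum_{i\in Y_g}\varphi_i(z_i),$$
where $\varphi_j$ is not constant. For uniform $z$, it takes any given value with probability at most $1-1/t$. Hence, except with probability $(1-1/t)^{u-1}\le t/u$, two chosen vectors $z,z'$ give different coefficients. Then $f_z-f_{z'}$ has degree $|S|-1$ and contains $\pi$. Applying the induction hypothesis to it and to the remaining groups proves the claim.

So, given that $B$ meets $N$, the set $B'$ misses $N$ with probability at most $D^2/(2R)+Dt/u\le\eta/4$. The lemma follows from (\ref{thin}) and $e^{\eta/4}/(1-\eta/4)\le1+\eta$.\qed
\end{proof}

\subsection{One Gate with an Unknown Number of Ones}
We now construct the cube described in the introduction. It has $r$ generators at each of $L$ scales. The number of ones in a generator is randomized so that it hides all the generators of smaller scale.

\begin{lemma}\label{cube}
Let $r,L\ge1$ and $D\ge2$ be integers with $rL\le D$ and $D^{11L}\le w$. There is a random simple map $\Phi:(\{0,1\}^r)^L\to\{0,1\}^w$ such that $\Phi(y)=0$ if and only if $y=0$, and, for each $i\in[L]$,
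$$A_i=\{\Phi(y):y_i\ne0,\ y_{i+1}=\cdots=y_L=0\}$$
is $2^{r+1}$-dominated by a distribution $\mu_i$ on the nonzero vectors.
\end{lemma}
\begin{proof}
Let $K=36D^4$, so that $DK\le D^{11}$. Index the bits of $y$ by $g=(i,a)\in[L]\times[r]$, and call $i$ the {\it scale} of $g$. Let $\Gamma_i$ be the set of indices of scale less than $i$. For $g$ of scale $i$, define recursively
$$n_g=1+\sum_{g'\in\Gamma_i}\beta_{g,g'}\,n_{g'},$$
where the $\beta_{g,g'}$ are independent ${\rm Bin}(K-1,1/2)$ variables. By induction, $n_g\le(DK)^{i-1}$, and hence
\begin{equation}\label{room}
K\sum_gn_g\le(DK)^L\le w.
\end{equation}
Choose uniformly random disjoint sets $S_g\subseteq[w]$ of sizes $n_g$, and let $\Phi(y)=\sum_gy_g1_{S_g}$. This map is simple and vanishes only at $0$.

Fix $i$ and a nonzero $v\in\{0,1\}^r$, and let $A_{i,v}$ be the part of $A_i$ with $y_i=v$. It suffices to show that $A_{i,v}$ is $2$-dominated by a distribution on the nonzero vectors. We then take a union bound over $v$ and average these distributions.

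Choose $a$ with $v_a=1$. Condition on $n_g$ for all $g\ne(i,a)$ of scale at most $i$. The variables $\beta_{(i,a),g}$ remain independent binomials. Put $n_0=1+\sum_{a'\ne a}v_{a'}n_{(i,a')}$. The set $A_{i,v}$ is determined by disjoint sets in uniformly random position. For each $g\in\Gamma_i$ there is a set of size $n_g$ that may be switched on or off, and there is a set of size
\begin{equation}\label{ones}
n_0+\sum_{g\in\Gamma_i}\beta_{(i,a),g}\,n_g
\end{equation}
that is always on.

Here is a second way to generate this law. Independently for $g\in\Gamma_i$, let $C_g\subseteq\{0,1\}^K$ have one free bit in a uniform position and $K-1$ fixed uniform bits. The set $\{0,1\}$ is $2$-dominated by a uniform bit. By Lemmas~\ref{pad} and~\ref{basic}, $C=\prod_gC_g$ is dominated by the uniform distribution with factor at most
$$\big(1+2D\sqrt{3/K}\big)^D\le e^{1/\sqrt3}<2.$$
Let $\Psi$ repeat each bit of block $g$ exactly $n_g$ times, append $n_0$ ones, fill with zeros to length $w$, and apply an independent uniform permutation of $[w]$. There is enough room by (\ref{room}). The number of fixed ones in $C_g$ is ${\rm Bin}(K-1,1/2)$. So, by (\ref{ones}), $\Psi(C)$ has the law of $A_{i,v}$. The map $\Psi$ is simple, and it never takes the value $0$ because $n_0\ge1$. Item~2 of Lemma~\ref{basic} completes the proof.\qed
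\end{proof}

\begin{lemma}\label{top}
Under the assumptions of Lemma~\ref{cube}, if $\epsilon\le2^{-r-4}$, then $\pdeg_\epsilon(\OR_w)\ge rL/2$.
\end{lemma}
\begin{proof}
Let $P$ be an $\epsilon$-error probabilistic polynomial for $\OR_w$, independent of $\Phi$. We may assume that its degree is at most $D$. Call $i$ {\it bad} if $A_i$ meets the open set $\{x:P(x)\ne1\}$. This has probability at most $2^{r+1}\epsilon\le1/8$. By Markov's inequality, with probability at least $3/4-\epsilon>0$, at most $L/2$ scales are bad and $P(0)=0$. Fix such $P$ and $\Phi$, and set $y_i=0$ for the bad scales. On the remaining bits, $1-P(\Phi(y))$ is the indicator of the origin. Its degree equals the number of these bits, which is at least $rL/2$.\qed
\end{proof}

\subsection{Removing One Layer}
The following lemma is the main step. It holds for every outer function $h$.

\begin{lemma}\label{main}
Let $D$ be an integer with $\max(2,\log^2w)\le D\le w^{1/100}$, and let
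$$r=\left\lfloor\frac{\log w}{100}\right\rfloor,\qquad L=\left\lfloor\frac{\log w}{11\log D}\right\rfloor.$$
Let $h$ be a Boolean function of $m\le2^D$ variables, and let $G$ be $\AND_w\circ\OR_w$ or $\OR_w\circ\AND_w$. If $\pdeg_\epsilon(h\circ G)\le d\le D$, then
$$\pdeg_{(1+1/D)^3\epsilon}(h)\le\frac{d}{rL}.$$
\end{lemma}
\begin{proof}
By De Morgan's laws, and since negating variables preserves probabilistic degree, assume $G=\AND_w\circ\OR_w$. The hypotheses give $w\ge2^{100}$ and $D\ge10^4$, and Lemma~\ref{cube} applies with these $r$ and $L$.

The set $A=\{\Phi(y):y\ne0\}$ is $T$-dominated by $\mu=(\mu_1+\cdots+\mu_L)/L$, where $T=L2^{r+1}\le Dw^{1/100}$. For $f:\{0,1\}^w\to\mathbb{R}$, define
$$\lambda(f)=\sum_{y\ne0}(-1)^{|y|+1}f(\Phi(y)),$$
where $|y|$ is the number of ones in $y$. The coefficients sum to $1$. The alternating sum over $\{0,1\}^{rL}$ of a polynomial of degree less than $rL$ is zero, so
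\begin{equation}\label{agree}
\lambda(f)=f(0)\qquad\mbox{whenever }\deg f<rL.
\end{equation}

The input of $h\circ G$ consists of blocks of $w$ bits, indexed by $(j,b)\in[m]\times[w]$. The $j$th copy of $G$ equals $1$ exactly when all the blocks $(j,b)$, $b\in[w]$, are nonzero. Consider the following construction.
\begin{enumerate}
\item Draw an $\epsilon$-error probabilistic polynomial $P$ for $h\circ G$ of degree at most $d$.
\item Make each block {\it active} independently with probability $\delta=w^{-1/2}$.
\item Give each active block an independent copy of $(A,\lambda)$. Fix each inactive block to an independent sample of $\mu$.
\item For $z\in\{0,1\}^m$, obtain the number $q(z)$ from $P$ as follows. If $z_j=0$, set the active blocks $(j,b)$ to zero. If $z_j=1$, apply to each active block $(j,b)$ its functional $\lambda$.
\end{enumerate}
Let $W$ be the event that every copy of $G$ has an active block. We show that $q$, conditioned on $W$, is the required probabilistic polynomial for $h$.

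First consider the degree. A monomial of $P$ contributes to $q(z)$ a product of $m$ factors, the $j$th of which depends only on $z_j$. By (\ref{agree}), this factor is constant unless the monomial has at least $rL$ variables in the $j$th copy of $G$. Hence $\deg q\le d/(rL)$.

Next consider the error at a fixed $z$. Condition on all the choices in the copies with $z_j=0$, and suppose that each of these copies has an active block. They are then fixed to inputs on which $G=0$. Fix $P$, and let $N$ be the open set of assignments to the remaining blocks on which $P\ne h(z)$. Let $\nu$ be the product of $\mu$ over the remaining blocks. Under $\nu$ all these blocks are nonzero, so $h\circ G$ has the value $h(z)$. Therefore
\begin{equation}\label{err}
\E_P[\nu(N)]\le\epsilon.
\end{equation}

For a remaining block $(j,b)$, let $B_{j,b}$ be its copy of $A$ if it is active, and its single sample otherwise. If $B=\prod B_{j,b}$ misses $N$, then $q(z)=h(z)$, because the coefficients of each $\lambda$ sum to $1$.

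Put $t=4DT$. An open subset of $\{0,1\}^w$ of $\mu$-measure $p$ meets $A$ with probability at most $\min(1,Tp)$. By concavity, it meets $t$ independent samples of $\mu$ with probability at least
$$1-e^{-tp}\ge(1-e^{-4D})\min(1,Tp).$$
When the sets in all the other blocks are fixed, the values of one block that extend to a point of $N$ form an open set, by Lemma~\ref{basic}. So, one block at a time, we may replace $A$ by $t$ independent samples of $\mu$. There are at most $mw\le4^D$ blocks, and the total loss is a factor of at most
$$(1-e^{-4D})^{-mw}\le1+1/D.$$
Since $9tD^2=36D^3T\le w^{6/100}$, we have $\delta\le(9tD^2)^{-8}$. Thus Lemma~\ref{sparse} applies with $\eta=1/D$ and gives
$$\Pr[B\cap N\ne\emptyset]\le(1+1/D)^2\nu(N).$$
By (\ref{err}), $\Pr[W\mbox{ and }q(z)\ne h(z)]\le(1+1/D)^2\epsilon$. Finally,
$$\Pr[W]\ge1-2^De^{-\sqrt w}\ge\frac{D}{D+1},$$
and the result follows.\qed
\end{proof}

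It remains to iterate this lemma.

\begin{proof}[of Theorem~\ref{TH1}]
Let $\epsilon_0=\min(\epsilon,1/100)$ and $d=\pdeg_{\epsilon_0}(F_k)$. Applying the exact polynomial for majority to a constant number of independent copies shows that $d=O(\pdeg_\epsilon(F_k))$. If $d>D$, we are done. So assume $d\le D$.

We have $D\ge2$, and hence $\log w\ge100$ and $D\ge100^{2k}$. Also $w^{2k}\le2^D$. Apply Lemma~\ref{main} with $h=F_{k-1},F_{k-2},\ldots,F_1$ in turn. Since $(1+1/D)^{3k}\le2$, we obtain
$$d\ge(rL)^{k-1}\pdeg_{2\epsilon_0}(\OR_w),$$
with $r$ and $L$ as in that lemma.

Let $r'=\lfloor\log(1/(2\epsilon_0))\rfloor-4$. Then $1\le r'\le\log(1/\epsilon)$, $r'=\Omega(\log(1/\epsilon))$ and $r'L\le D$. Lemma~\ref{top}, with $r'$ in place of $r$, gives
$$d\ge(rL)^{k-1}\cdot r'L/2.$$
The theorem follows from $r\ge(\log w)/200$ and $L\ge\log w/(22\log D)$.\qed
\end{proof}

\section{Lower Bound for Estimation with Polynomial Tests}
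An algorithm {\it $\alpha$-estimates} the number of defective items if it returns a number between $|I|$ and $\alpha|I|$. The {\it total degree} of a list of polynomial tests is the sum of their degrees. For a randomized algorithm, we take the maximum over its seeds.

\begin{theorem}\label{TH2}
Let $\alpha>1$ be a constant. Any non-adaptive randomized algorithm with polynomial tests that, for every $I\subseteq[n]$, $\alpha$-estimates $|I|$ with probability at least $2/3$ has total degree $\Omega(\log n)$.
\end{theorem}

This is tight, since $O(\log n)$ group tests suffice~\cite{B19,BCHHO}. As in~\cite{B23}, the proof repeatedly passes to a smaller window of densities. Here the tests are split between the windows by extracting coefficients.

For a set $U$ of variables, let $P|_U$ be $P$ with the other variables set to $0$. Call $P$ {\it live on $U$} if $P|_U\not\equiv0$. Let $\cP$ be a list of polynomials on a set $V$ of variables. For $\tau\ge0$, put each variable in $U$ independently with probability $e^{-\tau}$, and let $I$ be a uniform subset of $U$. Define
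$$\zeta(\cP,\tau)=\Pr[\mbox{some $P\in\cP$ is live on $U$ and has $P(1_I)=0$}].$$
Fix a constant $L_0\ge2$ such that $L/100\ge8\ln(240L)$ for all $L\ge L_0$.

\begin{lemma}\label{scales}
If $\cP$ has total degree $d$ and $L=2^jL_0$ for an integer $j\ge0$, then
$$\int_0^L\zeta(\cP,\tau)\,{\rm d}\tau\le L_0d+\frac{L}{100}-8\ln(240L).$$
\end{lemma}
\begin{proof}
We use induction on $j$. If $d=0$, the integral is $0$. Since it is always at most $L$, the cases $j=0$ and $d\ge L$ are also clear. Assume $j\ge1$ and $1\le d<L$.

Let $a=L/2$, and put each variable in $Y$ independently with probability $e^{-a}$. Write each $P\in\cP$ as $\sum_{S\subseteq Y}P_S\prod_{i\in S}x_i$, where the $P_S$ are polynomials on $V\setminus Y$. Let $P^-=P|_Y$. If $P^-\not\equiv0$, let $P^+=P_S$, where $S$ indexes a monomial of largest degree in $P^-$; then $P^+(0)\ne0$. Otherwise, let $P^+$ be a linear combination of the $P_S$ whose support is the union of their supports. In both cases:
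\begin{enumerate}
\item $\deg P^-+\deg P^+\le\deg P$.
\item If $P$ is live on $U\supseteq Y$, then $P^+$ is live on $U\setminus Y$.
\item If $P$ vanishes on the subcube through $1_I$ with free coordinates $Y$, then $P^+(1_{I\setminus Y})=0$.
\end{enumerate}
Let $\cP^-$ and $\cP^+$ be the resulting lists.

For $\tau\ge a$, we can draw $U$ inside $Y$, so $\zeta(\cP,\tau)=\E_Y[\zeta(\cP^-,\tau-a)]$.

For $\tau\le a-1$, we can draw $Y$ inside $U$ with density $\delta=e^{\tau-a}$. Given $Y$, the set $U\setminus Y$ is a random subset of $V\setminus Y$ of density
$$e^{-\tau'}=\frac{e^{-\tau}-e^{-a}}{1-e^{-a}}.$$
Here $0\le\tau'\le a$ and ${\rm d}\tau'/{\rm d}\tau\ge1$. Given $U$ and a nonconstant $P$, apply Lemma~\ref{sparse} with $D=\deg P$ to the tuple consisting of a uniform bit and its negation. It shows that the probability that $P(1_I)=0$ while $P$ does not vanish on the subcube in item~3 is at most $18\delta^{1/8}\deg P$. By items~2 and~3,
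$$\zeta(\cP,\tau)\le\E_Y[\zeta(\cP^+,\tau')]+\min\big(1,18d\,e^{(\tau-a)/8}\big).$$

The last term has integral at most $8\ln(18d)+8$, and the interval $[a-1,a]$ contributes at most $1$. Their sum is at most $8\ln(60L)$. By item~1 and the induction hypothesis for $\cP^-$ and $\cP^+$, the whole integral is at most
$$L_0d+\frac L{100}-16\ln(120L)+8\ln(60L),$$
which equals the claimed bound.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{TH2}]
Let the algorithm have total degree $d$, and let $n$ be large. Choose $L=2^jL_0$ between $(\ln n)/4$ and $(\ln n)/2$, and put $\kappa=\ln(4\alpha)$. Draw $\tau$ uniformly from $[0,L-\kappa]$. Draw nested random sets $U\supseteq U'$ of densities $e^{-\tau}$ and $e^{-\tau-\kappa}$, and uniform subsets $I\subseteq U$ and $I'\subseteq U'$.

By Chernoff's bound, $|I|>\alpha|I'|$ with probability $1-o(1)$. When run with the same seed, the algorithm is correct on both sets with probability at least $1/3$. So the two vectors of answers differ with probability at least $1/3-o(1)$.

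Now fix the seed. If the answers differ, then either the event defining $\zeta$ occurs for $(U,I)$ or $(U',I')$, or some test is live on $U$ but not on $U'$. For one test, let $p(\tau)$ be the probability that it is live at density $e^{-\tau}$. Then
$$\int_0^{L-\kappa}(p(\tau)-p(\tau+\kappa))\,{\rm d}\tau\le\kappa.$$
There are at most $d$ nonconstant tests. By Lemma~\ref{scales},
$$\frac13-o(1)\le\frac{(2L_0+\kappa)d+L/50}{L-\kappa},$$
and therefore $d=\Omega(\log n)$.\qed
\end{proof}

\begin{remark}
For $\epsilon=1/3$, Lemma~\ref{scales} saves one factor of $\log D$ in Theorem~\ref{TH1}. Let $P$ be a $1/50$-error probabilistic polynomial of degree at most $d$ for the top gate $\OR_w$. Choose $L=2^jL_0$ between $(\ln w)/4$ and $(\ln w)/2$. For large $w$ and every $\tau\le L$, with probability at least $0.9$ the polynomial $1-P$ is nonzero at $0$ and zero at $1_I$. Hence $0.9L\le L_0d+L/100$. Using this in place of Lemma~\ref{top} reduces the denominator in (\ref{lower}) to $(\log\log s)^{k-1}$.
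\end{remark}

\section{Conclusion}
We have shown that, at constant error and constant depth $k$, the largest real probabilistic degree of a circuit of size $s$ is $(\log s)^{2k-1-o(1)}$. So the gate-by-gate construction, which tries every density at every gate, is optimal up to a power of $\log\log s$. We have also shown that polynomial tests, charged by their degree, save at most a constant factor over group tests in non-adaptive constant-factor estimation.

The power of $\log\log s$ remains. It arises because consecutive scales in Lemma~\ref{cube} differ by a polynomial in the degree of the whole probabilistic polynomial. The iteration of Section~4 removes this loss at the top gate, but we do not know how to apply it to the inner gates. We leave open whether (\ref{upper}) is tight up to a constant factor for every fixed $k\ge2$. The first case is whether some DNF of size $s$ requires degree $\Omega(\log^3s)$.

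\end{document}
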